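# Sharing at a Distance: Approximability of Joint Service Placement and Request Scheduling over an Undirected Backhaul

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pooling edge clouds lets one service replica serve users in many cells, but their requests must then cross the backhaul. We study joint service placement and request scheduling over an arbitrary undirected backhaul. Each request takes one unit of capacity along one path, and each link has capacity at least $\log\nu$, where $\nu$ counts the edge clouds, users, and services. The other resources may be heterogeneous, and no capacity may be exceeded. We show that approximability depends on the sharing ratio $\rho$: the most requests a replica can serve, divided by the smallest link capacity. For polylogarithmic $\rho$, we give a randomized $O(\log\log\nu/\log\log\log\nu)$-approximation and prove matching hardness, even for $\rho=1$. For arbitrary $\rho$, the same algorithm achieves $O(\sqrt{\log\nu\log\log\nu})$, and the problem is hard to approximate within some fixed power of $\log\nu$. Both hardness results assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(m^{O(\log\log m)})$.**

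***Index Terms*—mobile edge computing; service placement; multicommodity flow; hardness of approximation; randomized rounding.**

## I. Introduction

An edge cloud can store only a few services, so edge clouds pool their resources and forward requests to one another. He et al. [1] identified what makes this pool difficult to manage: a stored replica is *sharable* among requests, while computation and bandwidth are not. Their service placement and request scheduling (SPRS) problem captures this distinction, but treats the network between the edge clouds as unlimited. Since pooling takes place over this network, we ask how well the pool can be provisioned when its links have capacities.

The obstacle is that one placement decision switches on the traffic of many users at once. Randomly rounding a fractional placement can overload links by a nearly logarithmic factor, and a long route may meet such a link almost surely. We show that, in an undirected network, rerouting removes most of this overload. How much remains depends on how widely a replica is shared.

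### A. Related Work

For homogeneous SPRS, [1] gave a 2-approximation when each edge cloud stores one service or has unlimited computation. Later work addressed two time scales [2], bicriteria guarantees [3], and heterogeneous storage without non-sharable constraints [4]. None of these guarantees covers multi-hop routing under link capacities.

Link capacities have been modeled in cache networks [5] and in middlebox placement, where [6] gave a logarithmic approximation and constant-factor hardness for a budgeted problem. For all-or-nothing flows with arbitrary demands, [8] used randomized rounding [7] to exceed capacities by a factor of $O(\log\nu/\log\log\nu)$. We borrow the strengthened relaxation of [8], whose analysis would give the same factor here. To our knowledge, no better guarantee or superconstant hardness was known for our problem.

Our techniques build on work on undirected routing. Hierarchical decompositions [9] were applied to all-or-nothing flow in [10] and combined with contraction in [11]. Random instances of large girth were used in [12], [13] to prove hardness of congestion minimization, reaching $\Omega(\log\log\nu/\log\log\log\nu)$ in [13]. We adapt that idea to a setting where routing is easy to approximate and storage causes the hardness.

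Another related line concerns flow sparsifiers. Chuzhoy [14] showed that a unit-capacity network with $\pi$ terminal links can be contracted to size $\pi^{O(\log\log\pi)}$ at a constant loss in congestion. We show that size $\pi^{1+\epsilon}$ is possible at a loss of $O(\epsilon^{-1}\log(2/\epsilon))$. See [15] for lower bounds on such trade-offs and [16] for related decompositions.

### B. Summary of Contributions

Under the model and the complexity assumption stated in the abstract, our contributions are:

1) We prove hardness of approximation within $\Omega(\log\log\nu/\log\log\log\nu)$ for $\rho=1$, and within $(\log\nu)^{\Omega(1)}$ for unrestricted $\rho$. Request scheduling alone has a constant-factor approximation.

2) We give a polynomial-time algorithm that is optimal up to a constant factor for polylogarithmic $\rho$.

3) We show that the same algorithm has ratio $O(\sqrt{\log\nu\log\log\nu})$ for every $\rho$.

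**Roadmap.** Section II defines the problem, and Section III proves hardness. Section IV presents the algorithm, Section V analyzes its rounding step, and Section VI concludes.

## II. Problem Formulation

### A. System Model

We start from the heterogeneous model of [1], with edge clouds $N$, services $L$, and users $U$. User $u$ is covered by edge cloud $n_u$, requests service $l_u$, and may be served at $n$ only if $a_{un}=1$. Edge cloud $n$ has wireless, computation, and storage capacities $K_n,W_n,R_n$. A replica of service $l$ takes $r_l$ units of storage. A request for $l$ takes $\kappa_l$ units of wireless capacity at the covering edge cloud and $\omega_l>0$ units of computation at the serving one. We set $a_{un}=0$ if $u$ cannot be served at $n$ even in isolation.

The edge clouds form an undirected graph $G=(N,E)$ with integer capacities $c_e$, where parallel links are allowed. Serving $u$ at $n$ takes one unit on each link of a path from $n_u$ to $n$. Let $\nu=|N|+|U|+|L|$, which we take to exceed a large constant. Logarithms are binary. We assume
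$$c_{\min}\triangleq\min_e c_e\ge\log\nu. \tag{1}$$
Without a condition of this kind, scheduling alone contains the edge-disjoint paths problem. The *sharing ratio* is
$$\rho\triangleq\max\Big\{1,\ \max_{l,n}\frac{\min\{W_n/\omega_l,\ |\{u:l_u=l,\ a_{un}=1\}|\}}{c_{\min}}\Big\}.$$
In particular, $\rho=1$ if every link can carry the full workload of one edge cloud.

### B. Optimization Formulation

Let $x_{ln}$ indicate that $l$ is placed at $n$, with $x_{ln}=0$ if $r_l>R_n$. User $u$ sends a flow of value $y_{un}$ from $n_u$ to $n$. The *non-sharable resources* are the links, the wireless capacities, the computation capacities, and the users themselves, each of whom can be served once. Let $\lambda_j(l,n)$ be the fraction of resource $j$ consumed by requests for $l$ served at $n$. It is linear in the flows. *SPRS with Backhaul (SPRS-B)* is:
$$
\begin{aligned}
\max\ &\textstyle\sum_{u,n}y_{un}\\
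\text{s.t. }&\textstyle\sum_l r_lx_{ln}\le R_n &&\forall n,\\
&\textstyle\sum_{l,n}\lambda_j(l,n)\le1&&\forall j,\\
&\lambda_j(l,n)\le x_{ln}&&\forall j,l,n,\\
&y_{un}\le a_{un}&&\forall u,n,\\
&x_{ln}\in\{0,1\},\ \text{all flows integral.}
\end{aligned}\tag{2}
$$
Its linear program (LP) relaxation has polynomial size when flows are written link by link.

## III. Complexity Analysis

Throughout this section, we assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(m^{O(\log\log m)})$. Both reductions use identical edge clouds with $R_n=1$ and $r_l=\kappa_l=\omega_l=1$.

### A. Common Construction

We use the standard hardness of Label Cover [17], [18]. For any integer $D\ge2$, a 3SAT formula of size $m$ can be converted in time $m^{O(\log D)}$ into a biregular bipartite graph on $(V_1,V_2)$, a label set $\Sigma$ of size $D^{O(1)}$, and a map from labels to *colors* for each edge. An assignment of labels to $V_1$ and colors to $V_2$ satisfies an edge if its map sends the label to the color. If the formula is satisfiable, some assignment satisfies all edges. Otherwise, every assignment satisfies at most a $D^{-3}$ fraction.

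Let $S$ be a set of *hosts*, consisting of $M$ copies of each vertex of $V_1$. The services are the labels. A *cable* is a pair $(s,a)\in S\times\Sigma$. Its users request $a$ and may be served only at $s$. A placement $\sigma:S\to\Sigma$ *selects* the cables $(s,\sigma(s))$. All links will have capacity $B=|N|+|\Sigma|$, which ensures (1).

A random *tuple* has $P$ *slots*. To draw it, choose $v\in V_2$ uniformly. For each slot independently, choose a uniform neighbor of $v$, a uniform copy of that neighbor, and a uniform label. This gives the slot a uniformly distributed cable and, through the edge map, a color.

Under a fixed $\sigma$, each slot is selected with probability $1/|\Sigma|$, independently of the other slots and of the choices of vertices and copies. Moreover:

- If the formula is satisfiable, some $\sigma$ gives all selected slots of each tuple a common color.
- Otherwise, under every $\sigma$, two slots conditioned on being selected have equal colors with probability at most $D^{-3}$. Indeed, the first slot defines a randomized labeling of $V_1$, and the second an independent randomized coloring of $V_2$.

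We draw $J|S|$ tuples independently. A tuple is *spoiled* if it lies on a cycle with at most $\gamma$ tuples in the host–tuple incidence multigraph. A host repeated within a tuple counts as such a cycle. Then
$$\Pr[\text{a given tuple is spoiled}]\le\gamma(JP^2)^\gamma/M. \tag{3}$$
To see this, consider cycles with $j$ tuples. There are at most $(J|S|)^{j-1}P^{2j}$ choices of other tuples and slots. The first $j-1$ coincidences of hosts each have probability $1/|S|$, and the last has probability at most $1/M$. By definition, any $\gamma$ unspoiled tuples form a forest with the hosts.

### B. Special Case: Unit Sharing Ratio

**Theorem III.1.** For some constant $c>0$, SPRS-B has no randomized polynomial-time approximation within $c\log\log\nu/\log\log\log\nu$, even when (1) holds and $\rho=1$.

*Proof.* Set $P=D$, $\eta=|\Sigma|^{-D}$, $J=\lceil20D^2\eta^{-2}\log(2|\Sigma|)\rceil$, and $\gamma=D(2DJ+|\Sigma|)$. By (3), we can choose $M$ with $\log M=2^{O(D\log D)}$ so that, with probability at least $0.9$, at most an $\eta/D$ fraction of tuples is spoiled.

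Realize each cable as a path from its host to its own sink, which covers $B$ users. The path has one link for each slot occupied by the cable, with private links before, between, and after these. For each unspoiled tuple with $D$ distinct colors, identify its $D$ slot links into one *shared* link. Set $K_n=W_n=B$, so that $\rho=1$.

If the formula is satisfiable, some placement selects link-disjoint cables and serves $B|S|$ users.

Suppose it is not. A simple route with fewer than $\gamma$ links touches at most $\gamma$ shared links. Undoing all other identifications leaves trees glued along single links in a forest pattern, which is again a forest. Such a route is therefore the cable itself. The network has at most $\gamma|S|/D$ links, so at most $B|S|/D$ users take other routes.

Let $By_s$ be the number of users served along the selected cable of $s$, and let $\bar y$ be the average of the $y_s\in[0,1]$. For a tuple with hosts $s_1,\dots,s_D$, define
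$$X=\mathbf 1[\text{all slots selected}]\Big(\sum_jy_{s_j}-1-D\cdot\mathbf 1[\text{a color repeats}]\Big).$$
For fixed $(\sigma,y)$, we have $\mathbb EX\ge\eta(D\bar y-2)$. Apply Hoeffding's inequality and a union bound over the $(2|\Sigma|)^{|S|}$ pairs $(\sigma,y)$ with binary $y$. With probability at least $0.9$, the sample mean of $X$ is at least $\eta(D\bar y-3)$ for all these pairs. Both sides are affine in $y$, so this extends to fractional $y$.

Feasibility gives $X\le0$ on unspoiled tuples, and always $X\le D$. Hence the sample mean is at most $\eta$, and $\bar y\le4/D$. At most $5B|S|/D$ users are served.

Finally, take $D=\lfloor c'\log\log m/\log\log\log m\rfloor$ for a small constant $c'$. Then $M\le m$ and $\nu\le m^{O(\log D)}$, so the gap $D/5$ proves the theorem. □

### C. General Case

In the previous reduction, cables are exponentially long in $D$, and excluding shortcuts makes the network doubly exponential. A widely shared replica lets us replace a long cable by a wide one. We first build a gadget in which wide cables meet.

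*Junction construction:* Fix a tuple and an integer $p$, and let $q=p^{P-1}$. Call a nonempty set $T$ of slots *rainbow* if its colors are distinct. For $x\in\{0,\dots,p\}^P$, write $x(T)=\sum_{j\in T}x_j$. The *cell* of $x$ is the vector $(\lfloor x(T)/p\rfloor)_{T\text{ rainbow}}$. The cells are the nodes of the junction.

A point $x\in\{1,\dots,p\}^P$ lies on *wall* $T$ if $T$ is rainbow and $p$ divides $x(T)$. For each point on exactly one wall $T$, add a link, called a *$T$-gate*, between the cells of $x$ and $x-e_j$, where $j\in T$. These cells differ only in coordinate $T$, so the choice of $j$ is immaterial. There are at most $q$ $T$-gates.

Slot $j$ has $q$ *lines*, obtained by fixing the other coordinates in $\{1,\dots,p\}$ and letting $x_j$ run from $0$ to $p$. The first and last cells of a line are its *entry* and *exit*.

**Lemma III.2.** (a) Given slots of a common color, all but a $4^P/p$ fraction of the lines of each slot can be routed from entry to exit on mutually link-disjoint paths.

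(b) Given a rainbow set $A$, there are gate lengths of total at most $2q$ under which, for each $j\in A$, every entry of $j$ is at distance at least 1 from every exit of $j$.

*Proof.* (a) Two walls share $p^{P-2}$ points, as their equations have a unimodular $2\times2$ minor. Drop the at most $4^Pp^{P-2}$ lines per slot that contain such points. A remaining line of slot $j$ changes cells only through the gates of its own points, on walls $T\ni j$. A rainbow $T$ contains at most one of the given slots, so no gate is used twice.

(b) Give length $2^{1-|A|}$ to the $T$-gates with $T\subseteq A$, and zero to the others. For a cell $\zeta$, with $\zeta_\emptyset=0$, let
$$\psi_j(\zeta)=2^{1-|A|}\sum_{T\subseteq A\setminus\{j\}}(\zeta_{T\cup\{j\}}-\zeta_T).$$
This is 0 at the entries of $j$ and 1 at its exits. Across a gate, it changes by at most the gate's length. □

**Theorem III.3.** For some constant $c>0$, SPRS-B has no randomized polynomial-time approximation within $(\log\nu)^c$, even when (1) holds.

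*Proof.* Set $P=D|\Sigma|$, $p=2^{4P}$, and $\gamma=P^2$. Since $2q$ is a prime power, [19] gives an explicit $2q$-regular graph $\Gamma$ of girth greater than $P$ on $w=2^{O(P^3)}$ vertices. Orient it so that all in-degrees and out-degrees equal $q$.

*Network.* Each cable has a *block* $(t,v)$ for each *stage* $t\in\{1,\dots,2P\}$ and each vertex $v$ of $\Gamma$. Link $(t,v)$ to $(t+1,v')$ for each arc $vv'$. Join the host to each first-stage block by $q$ links. Join each last-stage block to $q$ new leaves, each covering $B$ users. Every block then has $q$ incoming and $q$ outgoing links. The *skeleton* of a host is the union of these graphs over its cables. A cycle in a skeleton that avoids the host projects to a closed non-backtracking walk in $\Gamma$, and so has more than $P$ links.

Draw $w|S|/D$ tuples for each stage, so that $J=2|\Sigma|w$. Build a junction for each unspoiled tuple. Each of its slots *fills* a free block of its cable at that stage, if one remains. The block is removed, and its incoming and outgoing links are attached to the entries and exits of the slot's lines, one per line. An unfilled block remains a single node. Set $K_n=W_n=Bqw$.

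The number of slots of a cable at a stage has mean $w$ and variance at most $Pw$. The expected fraction of unfilled blocks is thus at most $\sqrt{P/w}$ plus the probability in (3). This is at most $1/(10P)$ for a suitable multiple $M=2^{O(P^5)}$ of $D$. There are $PJ|S|$ blocks, so at most $J|S|$ are unfilled with probability at least $0.9$.

*Satisfiable formulas.* Following the lines, and pairing links arbitrarily at unfilled blocks, splits each cable into $qw$ routes. By Lemma III.2(a), each selected cable loses at most a $2P\cdot4^P/p\le1/2$ fraction of them. At least $Bqw|S|/2$ users are served.

*Unsatisfiable formulas.* A selected slot *collides* if another selected slot of its tuple has the same color. For fixed $\sigma$, a tuple has at most $P^2|\Sigma|^{-2}D^{-3}\le1$ colliding slots in expectation. By Hoeffding's inequality and a union bound, with probability at least $0.9$, every $\sigma$ has at most $2J|S|$ colliding slots.

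Fix $\sigma$. A block of a selected cable is *weak* if it is unfilled or its slot collides. Give every skeleton link length $1/P$, and add 1 on the incoming links of weak blocks. In each junction, use the lengths of Lemma III.2(b) for the selected slots that do not collide, or zero lengths if there are none. These three contributions total at most $(2+3+2)qJ|S|$.

We claim that every simple route from a host $s$ to a leaf of its selected cable has length at least $P$. A shorter route would touch at most $\gamma$ junctions. Contract these junctions to points and undo the others. The skeletons are now glued at single points in a forest pattern. Therefore the links of the route in the skeleton of $s$ form a trail from $s$ to the leaf.

For each stage $t>P$, consider the first time this trail leaves stage $t$ forward. It entered that block by an incoming link. There are three cases.

1. The block is weak. The incoming link then has length at least 1.
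2. The block is not weak, and the route stays in the junction between the two links. It pays at least 1 by Lemma III.2(b).
3. The block is not weak, and the route leaves the junction through the skeleton of another host $s'$ before returning. By the forest pattern, it traces a closed trail in that skeleton through a block of stage $t$. This trail either visits $s'$ or contains a cycle avoiding $s'$. In both cases it has more than $P$ links, and hence length at least 1.

The portions charged for different stages are disjoint, which proves the claim. Each link carries at most $B$ users, so at most $7BqJ|S|/P=14Bqw|S|/D$ users are served.

The gap is $D/28$, and $\nu\le m^{O(\log D)}2^{D^{O(1)}}$. Taking $D=\lfloor(\log m)^{c'}\rfloor$ for a small constant $c'$ completes the proof. □

## IV. Efficient Algorithms

We assume that $G$ is connected, since components can be solved separately.

### A. Approximation Algorithm for Request Scheduling

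We use a standard *alteration rule* for a capacity constraint (cf. [20]). An item is *big* if it takes more than half the capacity. Reject a sampled big item if another big item is sampled. Reject any other sampled item if the other sampled items take more than half the capacity. If each item fits alone, the survivors fit together. If items are sampled independently with expected load at most a $\theta$ fraction of the capacity, Markov's inequality shows that a sampled item is rejected with probability at most $2\theta$.

**Lemma IV.1.** Under (1), a fractional schedule for a given placement can be rounded in polynomial time to a feasible schedule that retains a constant fraction of its value in expectation.

*Proof.* Decompose the flows into simple paths, and sample each independently with probability $1/16$ times its weight. Applying the alteration rule to the user, wireless, and computation constraints rejects a sampled path with probability at most $3/8$. Also reject it if one of its links $e$ carries at least $c_e$ other sampled paths. For one link, this has probability at most $(c_e/16)^{c_e}/c_e!\le5^{-c_e}$. By (1), the total over the path is at most $1/4$. □

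### B. Approximation Algorithm for Service Placement

**Algorithm 1: Round and Reroute**

1. Solve the LP relaxation of (2).
2. Sample each replica $(l,n)$ independently with probability $x_{ln}/8$.
3. Apply the alteration rule to each storage constraint, and place the survivors.
4. Solve the relaxation again with this placement fixed.
5. Round the resulting schedule by Lemma IV.1.

The analysis rests on the following theorem, proved in Section V. A flow $f$ is a collection of weighted simple paths, with total weight $|f|$ and load $f(e)$ on link $e$. Its *congestion* is $\max_e f(e)/c_e$. *Rerouting* replaces it by a flow with the same demand between each pair of nodes. Define
$$C^*\triangleq\min\Big\{\frac{\log(\rho\log\nu)}{\log\log(\rho\log\nu)},\ \sqrt{\log\nu\log\log\nu}\Big\}. \tag{4}$$

**Theorem IV.2.** Consider a connected undirected network with at most $\nu$ nodes and capacities $c_e\ge1$. Let $\rho\ge1$, and let flows $f_i$ and probabilities $x_i$ satisfy, for all $i$ and $e$,
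$$f_i(e)\le c_e,\qquad\sum_ix_if_i(e)\le c_e,\qquad|f_i|\le\rho,\qquad\sum_i|f_i|\le\nu^2.$$
Let $I$ contain each $i$ independently with probability $x_i$, and write $F_I=\sum_{i\in I}f_i$ and $k=\mathbb E|F_I|$. After discarding a part of $F_I$ of expected weight at most $(k+1)/100$, the rest can be rerouted with congestion $O(C^*)$.

**Theorem IV.3.** Under (1), Algorithm 1 runs in polynomial time, violates no constraint, and serves an $\Omega(1/C^*)$ fraction of the optimal number of users in expectation.

*Proof.* Let $\Phi$ be the LP value. We may assume $\Phi\ge1$, since otherwise no user can be served. For $x_{ln}>0$, let $f_{ln}$ be the LP flow served by replica $(l,n)$, divided by $x_{ln}$. By (2), this flow alone respects every non-sharable capacity. Hence $|f_{ln}|\le\min\{\rho c_{\min},\Phi\}$ and $\sum|f_{ln}|\le|N||U|$.

Measure flows and capacities in units of $\min\{c_{\min},\Phi\}$, and apply Theorem IV.2 with probabilities $x_{ln}/8$. In the original units, the sampled flow has expected weight $\Phi/8$, and the theorem discards at most a $9/100$ fraction of this.

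Also discard a sampled path if its replica is rejected in step 3, which has probability at most $1/4$. Finally, discard it if the sampled flow loads its user, wireless, or computation resource beyond twice the capacity. Its own replica contributes at most the capacity, so each of these three events has probability at most $1/8$.

Expected weight at least $\Phi/32$ remains. Rerouting it and scaling down by $O(C^*)$ gives a feasible solution in step 4. Lemma IV.1 completes the proof. □

Together with Theorem III.1, this gives the following.

**Corollary IV.4.** Under (1) and the assumption of Section III, for any fixed $a\ge0$, the best polynomial-time approximation ratio for SPRS-B with $\rho\le\log^a\nu$ is $\Theta(\log\log\nu/\log\log\log\nu)$.

## V. Analysis of Rerouting

The constructions below need not be efficient, because step 4 of Algorithm 1 finds the best routing directly. We use three known results.

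*Ball carving* [21]. Consider a graph with link lengths of total $b$, a set $Z$ of at most $M$ centers with $M\ge2$, and numbers $r\ge0$, $\Delta>0$. There are disjoint sets, one per center and within distance $r+\Delta$ of it, that cover all nodes within distance $r$ of $Z$ and are left by $O(b\log M/\Delta)$ links in total.

*Hierarchical decomposition* [9]. A capacitated undirected graph on $O(\nu)$ nodes has a laminar family of *clusters*, including all singletons, with each node in $O(\log\nu)$ clusters and with the following property. If the demand crossing each cluster's boundary is at most the capacity of that boundary, then the demand is routable with congestion $O(\log^3\nu)$.

*Two-point control* [22, Theorem 3.1.1]. If $I$ has independent membership indicators and $\Pr[I\in\mathcal A]\ge1/2$, then with probability at least $1-4\cdot2^{-t}$,
$$I\subseteq I_1\cup I_2\cup I_3\quad\text{for some }I_1,I_2\in\mathcal A\text{ and }|I_3|\le t. \tag{5}$$

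### A. Tight Sets

Consider a connected multigraph with unit capacities. Let $\partial A$ be the set of links leaving $A$, and let $b(A)=|\partial A|$. Fix $0<\epsilon\le1$. Call $X$ *tight* if every partition of $X$ satisfies
$$\sum_Ab(A)^{1+\epsilon}\ge b(X)^{1+\epsilon}. \tag{6}$$
Then (6) also holds for every cover of $X$ by subsets. Indeed, $b(A\setminus A')+b(A'\setminus A)\le b(A)+b(A')$, so an overlap can be removed from one of the two sets without increasing its boundary, as in [23].

The *ports* of $X$ are the inner endpoints of the links of $\partial X$, counted with multiplicity.

**Lemma V.1.** Let $X$ be tight, with $b=b(X)>0$.

(a) If the parts $A$ of a partition of $X$ hold fractions $\beta_A$ of the ports, the number of links between parts is at least
$$\frac b8\sum_A\beta_A\min\{1,\epsilon\log(1/\beta_A)\}.$$

(b) Any demand between ports, with at most one unit per port, is routable inside $X$ with congestion $\alpha=O(\epsilon^{-1}\log(2/\epsilon))$.

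*Proof.* (a) Let $h$ be the number of these links, and let $s=\sum_A\beta_A^{1+\epsilon}\le1$. By (6) and Minkowski's inequality,
$$1\le s^{1/(1+\epsilon)}+2h/b\le(1+s)/2+2h/b.$$
Thus $h\ge(b/4)\sum_A\beta_A(1-\beta_A^\epsilon)$. Now use $1-2^{-t}\ge\min\{1,t\}/2$.

(b) It suffices to route $1/b$ between every two ports, since both ends of a demand can then be spread evenly over all ports. By LP duality, it suffices to show that, under any link lengths of total $b$ inside $X$, the average distance between ports is $O(\epsilon^{-1}\log(2/\epsilon))$. We shrink a set $Z$ of at most $M$ centers in two phases, with $M$ ranging over the numbers $2^{2^j}$.

*Phase 1.* We maintain that $X$ is covered by the ball of radius $1/\log M$ around $Z$, together with a family $\mathcal F$ satisfying
$$\sum_{A\in\mathcal F}(b(A)/b)^{1+\epsilon}\le1/\log M.$$
For large $M$, this holds with $Z=X$ and $\mathcal F=\emptyset$.

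Carve balls with $r=\Delta=1/\log M$. The carved sets have total boundary $O(b\log^2M)$. Keep the $\sqrt M$ centers whose sets have the largest boundaries, and add the other sets to $\mathcal F$. Each added set has boundary $O(b\log^2M/\sqrt M)$, so the sum grows by $O(M^{-\epsilon/2}\log^4M)$. This is at most $1/\log M$ while $\log M\ge c\,\epsilon^{-1}\log(2/\epsilon)$, for a large constant $c$. As $1/\log\sqrt M=2/\log M$, the invariant then passes to $\sqrt M$.

We stop at a value $M_0$ with $8\le\log M_0=O(\epsilon^{-1}\log(2/\epsilon))$. By (6) for covers, every ball of radius at least 1 around $Z$ has boundary at least $7b/8$. For some radius in $[1,9]$, at most $b/8$ links inside $X$ leave the ball. Hence at least $3/4$ of the ports are within distance 9 of $Z$.

*Phase 2.* Suppose that at least $3/4$ of the ports are within distance $r$ of at most $M$ centers, where $M\ge4$. Carve balls with $\Delta=c(\log M+1/\epsilon)$, cutting at most $b\min\{1,\epsilon\log M\}/64$ links. Apply (a) to the carved sets and the remainder of $X$. The sets with $\beta_A<M^{-1/2}$ hold at most $1/4$ of the ports. So at least half the ports are within distance $r+\Delta$ of at most $\sqrt M$ centers.

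While the ball around these centers holds between $1/2$ and $3/4$ of the ports, (a) shows that at least $\epsilon b/32$ links inside $X$ leave it. Increasing its radius by $32/\epsilon$ therefore restores the fraction $3/4$.

After $O(\log\log M_0)$ steps, at most two centers remain, and the radius is
$$r=O(\log M_0+\epsilon^{-1}\log\log M_0)=O(\epsilon^{-1}\log(2/\epsilon)).$$
One center has at least $3/8$ of the ports within distance $r$. For $r'\ge r$, let $\beta(r')$ be the fraction of ports farther than $r'$ from it. By (a), at least $\epsilon b\beta(r')/16$ links cross radius $r'$. Thus $\int_r^\infty\beta(r')\,dr'\le16/\epsilon$, and the average distance to this center is at most $r+16/\epsilon$. □

### B. Preprocessing

We now begin the proof of Theorem IV.2. Let $z\ge c_0\log\nu$ be an integer, where $c_0$ is a large constant. Merge parallel links, so that there are at most $\nu^2$ links.

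*Sampling in two rounds.* Retain $i$ with probability $\min\{1,zx_i\}$, and then sample each retained $i$ with probability $\max\{x_i,1/z\}$. This gives the correct distribution of $I$. By a Chernoff bound, the retained flows put load at most $6zc_e$ on every link, except with probability $\nu^22^{-6z}$. In that event we discard everything, at negligible expected cost. Otherwise, fix the retained flows. The expected load in the second round is at most $7c_e$.

*Terminals.* Push the path ends of the retained flows up a rooted spanning tree. When the weight collected at a node reaches 1, or the node is the root, attach a new leaf there, called a *terminal*, and send these ends to it. The new link's capacity is the least positive integer no smaller than the collected weight. Each tree link carries less than one additional unit. Shorten the extended walks to simple paths, ignoring those that become trivial.

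Replace each original link by $\lceil8c_e\rceil$ unit links, and split terminal links into unit links, dividing flow evenly. Let $\pi$ be the number of terminal links. Then:

- $\pi\le4\nu^2+1$, and its expectation over the first round is at most $4zk+1$;
- on each link, each flow has load at most 1, the expected sampled load is at most 1, and all retained flows together have load at most $z$.

Congestion $C$ in this network gives congestion at most $9C+1$ in the original one.

*Contraction.* Partition the non-terminal nodes so as to minimize $\sum_Ab(A)^{1+\epsilon}$. Every part is tight. Since merging parts cannot reduce the sum, every union $X$ of parts satisfies
$$\sum_{A\subseteq X}b(A)\le b(X)^{1+\epsilon}. \tag{7}$$
Contract the parts to obtain a graph $H$, which has at most $\pi^{1+\epsilon}$ links. By Lemma V.1(b), a flow between terminals with congestion $C$ in $H$ can be realized with congestion $O(\alpha C)$ before contraction.

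The next two subsections prove the two bounds in (4).

### C. The Bound Independent of the Sharing Ratio

Set $z=\lceil c_0\log\nu\rceil$, $\epsilon=\sqrt{\log\log\nu/\log\nu}$, and $t=\lceil2\epsilon\log\nu+4\log z\rceil$. Both $t$ and $\alpha$ are $O(\sqrt{\log\nu\log\log\nu})$.

Fix a part $X$, with $b=b(X)$. The paths of $F_I$ cross $X$ in segments between ports. Consider all subflows of these segments with at most $t$ units per port. Let $\chi(I)$ be the least congestion that suffices to reroute each such subflow inside $X$.

**Lemma V.2.** With probability at least $1-4\cdot2^{-t}$, we have $\chi(I)=O(t+\alpha)$.

*Proof.* Let $\mathcal A$ consist of the sets $I$ with $\sum_{e\in\partial X}2^{F_I(e)}\le6b$. Since $\mathbb E2^{F_I(e)}<3$, we have $\Pr[I\in\mathcal A]\ge1/2$. For $I\in\mathcal A$, Jensen's inequality shows that any $\beta b$ ports carry at most $\beta b\log(6/\beta)$ units.

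Given a subflow, we first move its ends to be uniform over the ports. Across a cut with a fraction $\beta\le1/2$ of the ports on one side, the net amount to move is at most
$$\beta b\max\{3,\min\{t,\log(6/\beta)\}\}.$$
By Lemma V.1(a) and the max-flow min-cut theorem, congestion $O(t+1/\epsilon)$ suffices. Each port now holds at most 3 units, and Lemma V.1(b) finishes the routing. Thus $\chi=O(t+\alpha)$ on $\mathcal A$.

Each flow alone has congestion at most 1 on its own paths. Hence (5) implies $\chi(I)\le\chi(I_1)+\chi(I_2)+t$. □

Discard every path that uses a link of $H$ with load above $t$, or crosses a part where the bound of Lemma V.2 fails. Each such event has probability at most $4\cdot2^{-t}$. By (7), the expected weight discarded is
$$O(z\pi^{1+\epsilon}2^{-t})=O(\pi z^{-3}).$$
Averaged over the first round, this is $O((k+1)z^{-2})$, which is below $(k+1)/200$ for large $c_0$. The rest is routable with congestion $O(t+\alpha)$. This proves the second bound in (4).

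### D. The Bound in Terms of the Sharing Ratio

Set $z=\lceil c_0\rho\log\nu\rceil$ and $\epsilon=1/32$, so that $\alpha=O(1)$. We work in $H$, shorten all paths to be simple there, and fix a hierarchical decomposition of $H$. The plan is to remove the portions of paths near overloaded links and reconnect them through the hierarchy.

*1) Windows:* Let $\Lambda=z^7$. For a path $Q$ of a retained flow and a link $e\in Q$, the *window centered at $e$* consists of the links of $Q$ at most $\Lambda$ positions from $e$. It inherits the weight of $Q$. A window has at most $z^8$ links, and the windows containing a given link have total weight at most $z^9$.

For a cluster $A$, let $\mu_A(e)$ be the total weight of windows that contain $e$ and are centered in $\partial A$. A link bounds at most $2z$ clusters, so
$$\sum_A\mu_A(e)\le2z^{10},\qquad\sum_e\mu_A(e)\le z^9b(A). \tag{8}$$

*2) Thinning:* We first limit the influence of any one flow on a cluster. Let $p_A(e)=\mu_A(e)/z^{24}$, and orient each path $Q$. Its *$A$-suffix* is its shortest suffix of $p_A$-mass at least 1, or all of $Q$ if there is none.

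A random walker visits links of $Q$, starting at the first and ending at the last. At link $e$, for each $A$ whose suffix does not contain $e$, it makes an *$A$-jump* with probability $p_A(e)$. It then lands on a link of the $A$-suffix chosen in proportion to $p_A$. With the remaining probability, it steps to the next link. By (8), this is well defined. A jump is regarded as a demand from the head of one link to the tail of the other.

The walker makes at most one $A$-jump for each $A$. Consequently, an $A$-jump starts at $e$ with probability at most $p_A(e)$, and the same holds for ending at $e$. The expected $p_A$-mass visited before the suffix equals the probability of an $A$-jump, and the suffix has mass at most 2.

Let $g_i(e)\le f_i(e)$ be the weighted sum, over the paths of $f_i$, of the probability of visiting $e$. We have shown
$$\sum_e\mu_A(e)g_i(e)\le3z^{24}\rho\le3z^{25}. \tag{9}$$

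**Lemma V.3.** For each cluster $A'$, the expected total weight of jumps crossing $\partial A'$, over all retained flows, is at most $4z^{-5}b(A')$.

*Proof.* For a cluster $A$, define its *near side* to be $A'$ if $A\subseteq A'$, and the complement of $A'$ otherwise. By laminarity, each link of $\partial A$ has an endpoint on the near side.

An $A$-jump that crosses $\partial A'$ starts or ends at a link $e$ with an endpoint on the other side. Every window counted in $\mu_A(e)$ then meets $\partial A'$. The windows meeting $\partial A'$ have total weight at most $z^9b(A')$, and each is counted for at most $2z\cdot z^8$ pairs $(A,e)$. The sum of $\mu_A(e)$ over these pairs is therefore at most $2z^{18}b(A')$.

Finally, the $A$-jumps that start or end at $e$ have expected weight at most $2z\cdot\mu_A(e)/z^{24}$. □

*3) Overloaded links:* Let $g_I=\sum_{i\in I}g_i$. By a Chernoff bound, there is $C=O(\log z/\log\log z)$ with $\mathbb E(g_I(e)-C)_+\le z^{-16}$ for every $e$. Call $e$ *bad* if $g_I(e)>2C+1$, which has probability at most $z^{-16}$. A window is *bad* if it contains a bad link.

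**Lemma V.4.** If $b(A)>z^{32}$, then with probability at least $1-4\cdot2^{-z}$, the bad windows centered in $\partial A$ have total weight at most $z^{-5}b(A)$.

*Proof.* Let $Y_C(I)=\sum_e\mu_A(e)(g_I(e)-C)_+$. The weight in question is at most $Y_{2C}(I)$. By (8), $\mathbb EY_C\le z^{-7}b(A)$. Apply (5) with $t=z$ and $\mathcal A=\{I:Y_C(I)\le2z^{-7}b(A)\}$. Using (9),
$$Y_{2C}(I)\le Y_C(I_1)+Y_C(I_2)+3z^{26}\le z^{-5}b(A).\qquad\square$$

If this bound fails for any cluster, we discard everything, at expected cost $O(\nu^32^{-z})$.

Let $\pi(A)$ be the total degree of the terminals in $A$. Call a cluster *protected* if $\pi(A)\ge b(A)$. Each terminal is a protected singleton, and protected clusters have at most $z\pi$ boundary links in total. Discard every path having a bad window centered at one of these links. The expected cost is at most $z\pi\cdot z^9\cdot z^{-16}=\pi z^{-6}$. Averaged over the first round, all discards total less than $(k+1)/100$.

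*4) Reconnection:* For each remaining sampled path, run its walker and independently choose $r$ uniformly from $\{0,\dots,\Lambda-1\}$. *Erase* the links of the path within $r$ positions of a bad link. The window centered at an erased link is bad, so the first and last links are never erased.

Keep the links that are visited and not erased. Between consecutive kept links, unless the walker made a single ordinary step, create a demand from the head of the first to the tail of the second. Call this demand a *gap*. We average over the walkers and the values of $r$, so that kept links and gaps carry deterministic fractional weights.

Kept links are not bad and carry at most $g_I(e)\le2C+1$. It remains to route the gaps. A gap is a chain of jumps and erased links, so it crosses a cut only if one of these does. Consider a cluster $A$.

- If $A$ is protected, no erased link lies in $\partial A$. By Lemma V.3, the crossing gaps weigh at most $4z^{-5}b(A)$.
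- If $b(A)>z^{32}$, Lemmas V.3 and V.4 bound their weight by $5z^{-5}b(A)$.
- Otherwise, $\pi(A)<b(A)\le z^{32}$, and the non-terminal nodes of $A$ have boundary at most $2b(A)$. By (7), the total degree of $A$ is at most $\pi(A)+(2b(A))^{1+\epsilon}\le5zb(A)$. A link borders a gap only if a jump starts or ends there, or if the nearest bad link on the path is exactly $r+1$ positions away. The gap ends at a link $e$ therefore weigh at most $z(2\sum_{A'}p_{A'}(e)+2/\Lambda)\le3z^{-6}$. The gaps with an end in $A$ weigh at most $15z^{-5}b(A)$.

The hierarchical decomposition thus routes all gaps with congestion $O(z^{-5}\log^3\nu)\le1$. Together with the kept links, this reroutes the remaining flow in $H$ with congestion at most $2C+2$. Undoing the contraction and the preprocessing loses a constant factor. This proves the first bound in (4) and completes the proof of Theorem IV.2. □

## VI. Conclusion

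We have studied joint service placement and request scheduling over an undirected backhaul with at least logarithmic link capacities. Under our complexity assumption, the best approximation ratio is $\Theta(\log\log\nu/\log\log\log\nu)$ for polylogarithmic sharing ratios, and rounding followed by rerouting attains it. With unrestricted sharing, the best ratio lies between $(\log\nu)^{\Omega(1)}$ and $O(\sqrt{\log\nu\log\log\nu})$, and its exact exponent remains open. These guarantees are asymptotic, and we have not optimized their constants.
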